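# Online Linear Discriminant Analysis Tunes Its Own Step Sizes When the Within-Class Covariance Is Nearly Singular

Claude

*Autonomous unpublished manuscript*

## Abstract

Hiraoka et al. left two questions about their online LDA algorithm: how to choose the learning coefficient $\eta$, and why an Oja-type variant is much slower. Both are answered for within-class covariances with eigenvalues of two orders, $1$ and $\varepsilon$. The limit $\varepsilon\to0$ is taken with $\eta/\varepsilon$ fixed, and with nondegenerate initial values on the scale of the solution. In this limit the Oja-type algorithm becomes unstable above a sharp value of $\eta/\varepsilon$, which is set by the strongest feature. The original algorithm obeys a new matrix dynamics, in which sampling noise holds the step size of each feature below the stability limit. For large $\eta/\varepsilon$, Fisher's subspace is proved to be stable. When all discriminant features are extracted, convergence from any compact set of such initial values is also proved.

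## 1 Introduction

The online algorithm for linear discriminant analysis (LDA) in [1] needs no $N\times N$ matrices, where $N$ is the dimension of data. It is derived from a potential flow, whose fixed points are classified in [1]. That paper ends with two problems. One is a guideline for the learning coefficient $\eta$. The other is to explain why the algorithm built from a second flow, a generalization of Oja's flow [2], is much slower.

In the present paper, it is first shown that the local rates of the flows do not explain this difference. For one or two features, the Oja-type flow is never the slower one. For $L$ features, it loses at most a factor which depends only on $L$ (Theorem 1).

An explanation is found in the stochastic algorithms. Each feature runs a least-mean-square (LMS) filter whose step size is proportional to its between-class variance. Such a filter has a stability limit $s_*$. The Oja-type algorithm must keep its strongest feature below $s_*$, so its weak features learn slowly. In the algorithm of [1], the fluctuation of a filter near $s_*$ shrinks the corresponding feature, and this lowers its step size.

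This mechanism is proved for independent samples whose within-class covariance has eigenvalues of orders $1$ and $\varepsilon$. Gaussian classes are included. The limit is $\varepsilon\to0$ with $N$ and $\theta=\eta/\varepsilon$ fixed, and the initial value is on the scale $\eta^{-1/2}$ specified in Theorem 2.

- The algorithm of [1] follows an explicit matrix dynamics as long as its between-class feature covariance is nonsingular. For no $\theta$ does this dynamics reach $s_*$ (Theorems 2 and 3).
- The dynamics has fixed points on Fisher's subspace for every $\theta$. They are stable for every $\theta$ if $L\le2$, and for all large $\theta$ for any $L$ (Theorems 4 and 5).
- When all discriminant features are extracted, a large $\theta$ gives convergence from any given compact set of such initial values (Theorem 7).
- The Oja-type algorithm has a sharp upper limit for $\theta$ (Theorem 8). For large $\theta$, the original dynamics outpaces it by at least the ratio of the largest to the $L$-th Fisher eigenvalue, divided by the condition number of the small covariance block (Corollary 1).

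The mean-square theory of LMS filters is classical [3][4]. The general form of $s_*$ is in [5]; see also [6]. Self-stabilization at an "edge of stability" was observed for gradient descent in [7] and related to a projected gradient method in [8]. A stochastic edge of stability is studied in [9]. Noise-induced slow drifts are derived in [10] in the limit where the step size is far below the stability limit. Bursts in linear random recursions go back to [11], and the averaging argument below uses perturbed test functions [12]. The new point here is a limit dynamics which holds up to the stochastic stability limit, together with its convergence for several coupled features.

## 2 Two Online LDA Algorithms

Let $B\succeq0$ and $W\succ0$ be the between-class and within-class covariances, and let $A$ be an $N\times L$ matrix. The two flows of [1] are

$$\dot A=BA-\tfrac12BAA^TWA-\tfrac12WAA^TBA,\tag{1}$$

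$$\dot A=BA-WAA^TBA.\tag{2}$$

At step $t$, one labeled sample is presented and the running means are updated. Let $\hat B$ be the between-class covariance of these means, and let $\hat w$ be the sample minus the running mean of its class. With $A=A(t-1)$ and $z=A^T\hat w$, the algorithm of [1] is

$$A(t)=A+\eta\left(\hat BA-\tfrac12\hat BAzz^T-\tfrac12\hat wz^TA^T\hat BA\right).\tag{3}$$

The same substitutions in (2) give the *Oja-type algorithm*

$$A(t)=A+\eta\left(\hat BA-\hat wz^TA^T\hat BA\right).\tag{4}$$

Below, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\|\cdot\|$ is the operator norm. The letters $c,C$ denote positive constants which may change from line to line.

## 3 Rates of the Two Flows

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the generalized eigenvalues of $(B,W)$, and assume $\lambda_L>\lambda_{L+1}$. Take $P=(p_1,p_2,\dots)$ with $P^TWP=I$ and $P^TBP=\mathrm{diag}(\lambda_j)$. In the variable $P^{-1}A$, the pair $(B,W)$ becomes $(\mathrm{diag}(\lambda_j),I)$, and the vector field is multiplied on the left by $G=(P^TP)^{-1}$. This matrix has the same eigenvalues as $W$.

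All linearizations in this paper have one form. Perturb a fixed point $\binom{q^{1/2}}0$, where $q=\mathrm{diag}(q_1,\dots,q_L)$, by $\binom XZ$. Put $x=Xq^{1/2}+q^{1/2}X^T$. The form is

$$\frac d{dt}\binom XZ=-GF,\qquad F_{ik}=c_{ik}\sqrt{q_k}\,x_{ik},\quad F_{jk}=d_{jk}Z_{jk}\qquad(i,k\le L<j).\tag{5}$$

This is a closed system for $(x,Z)$, which removes the rotations $A\mapsto AR$. Its *rate* is minus the largest real part of its eigenvalues. A positive rate means that the family of rotated fixed points attracts nearby solutions exponentially.

**Lemma 1** *Let $c_{ik},d_{jk}>0$, and let $\gamma_k>0$ be such that $c_{ik}\gamma_k$ is symmetric. Let $f_k$ be the columns of $F$. Then the rate is*

$$\min_{(x,Z)\ne0}\frac{\sum_k\gamma_kf_k^TGf_k}{2\mathcal V},\qquad \mathcal V=\frac14\sum\gamma_kc_{ik}x_{ik}^2+\frac12\sum\gamma_kd_{jk}Z_{jk}^2.$$

Indeed, the gradient of $\mathcal V$ in $(X,Z)$ is $F\,\mathrm{diag}(\gamma_k)$. Hence the system is self-adjoint for the inner product given by $\mathcal V$, and the formula is Rayleigh's principle.

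**Theorem 1** *Let $\rho_1,\rho_2$ be the rates of (1) and (2) at the true solution $(p_1,\dots,p_L)$. Then $\rho_1\le\rho_2$ if $L\le2$, and $\rho_1\le9L(L+1)\rho_2$ for every $L$.*

*Proof.* Here $q=I$. The coefficients are

- for (1): $c_{ik}=(\lambda_i+\lambda_k)/2$, $d_{jk}=(\lambda_k-\lambda_j)/2$, $\gamma_k=1$;
- for (2): $c_{ik}=\lambda_k$, $d_{jk}=\lambda_k-\lambda_j$, $\gamma_k=1/\lambda_k$.

Define

$$\|y\|_G^2=\frac{y^TGy}{\rho_1},\qquad \|y\|_k^2=\sum_{i\le L}\frac{y_i^2}{\lambda_k+\lambda_i}+\sum_{j>L}\frac{y_j^2}{\lambda_k-\lambda_j}.$$

The norm $\|y\|_k$ is nondecreasing in $k$. Let $U=(u_1,\dots,u_L)$ range over matrices with symmetric top $L\times L$ block. Lemma 1 gives

$$\sum_k\|u_k\|_k^2\le\sum_k\|u_k\|_G^2,\qquad \frac{\rho_2}{\rho_1}=\min_U\frac{\sum_k\lambda_k\|u_k\|_G^2}{\sum_k\lambda_k\|u_k\|_k^2}.\tag{6}$$

By summation by parts, it suffices to bound the ratio of $\sum_{k\le m}\|u_k\|_k^2$ to $\sum_{k\le m}\|u_k\|_G^2$ for each $m$. For $m=L$ it is at most 1. Let $\pi y$ denote the first $L$ coordinates of $y$. The choice $U=y(\pi y)^T$ in (6) and continuity give $\|y\|_1\le\|y\|_G$ for all $y$. Thus the ratio is at most 1 for $m=1$ as well, and the case $L\le2$ follows.

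For general $m$, take $\|y\|_G=\|y'\|_G=1$, and split $\pi y=(h,\ell)$ and $\pi y'=(h',\ell')$ after $m$ coordinates. For $U=y(\pi y')^T+y'(\pi y)^T$, we claim

$$\Big(\sum_{k\le m}\|u_k\|_k^2\Big)^{1/2}\le3(|h|+|h'|).\tag{7}$$

We may assume $\nu=\|y\|_m\ge\|y'\|_m$. If $\nu\le3$, the claim is immediate. Otherwise, apply (6) to $y(\pi y)^T$ and to $U$, and keep only the columns $k>m$ on its left side. This gives

$$\nu|\ell|\le|h|+|\ell|,\qquad \nu|\ell'|-\nu|\ell|\le|h|+|\ell|+|h'|+|\ell'|.$$

Hence $|\ell|\le|h|/2$ and $|\ell'|\le(3|h|+|h'|)/2$. By (6), the left side of (7) is at most $|\pi y|+|\pi y'|\le3|h|+\frac32|h'|$. This proves the claim.

By the singular value decomposition, there are $G$-orthonormal $y_1,\dots,y_m$, $G$-orthogonal to the kernel of $y\mapsto h$, whose images $h_1,\dots,h_m$ are orthogonal. The first $m$ columns of any $U$ are then a sum of $m(m+3)/2$ mutually $G$-orthogonal pieces. These are multiples of $y_ah_b^T+y_bh_a^T$, and matrices $yh_b^T$ with $y$ in the kernel. By (7), each piece has ratio at most 18. By the Cauchy–Schwarz inequality, their sum has ratio at most $9m(m+3)$. This is at most $9L(L+1)$ for $m<L$. ∎

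## 4 When the Within-Class Covariance Is Nearly Singular

### 4.1 Data

From now on, the samples are independent copies of

$$m^{c}+\binom{\xi}{\sqrt\varepsilon\,\zeta},\qquad \xi\in\mathbb R^{N-n},\quad\zeta\in\mathbb R^n,\quad L<n<N.$$

The class $c$ is uniform on $\{1,\dots,M\}$, and the class means $m^c$ are fixed. The variables $c,\xi,\zeta$ are independent. Both $\xi$ and $\zeta$ are centered and have finite moments of all orders. Their covariances $W_1$ and $W_0$ are positive definite. The algorithms commute with rotations of the data, so they need not know this splitting.

Let $B_0$ be the lower right $n\times n$ block of $B$. The symbols $\lambda_j,p_j,G$ now refer to the pair $(B_0,W_0)$, and $\lambda_L>\lambda_{L+1}$ is assumed. The extreme eigenvalues of $W_0$ are $\omega_{\min},\omega_{\max}$, and $\kappa=\omega_{\max}/\omega_{\min}$.

From the limit of $\varepsilon W^{-1}B$, the $L$ largest Fisher ratios are $(\lambda_k+o(1))/\varepsilon$. Fisher's subspace tends to the span of $\binom0{p_1},\dots,\binom0{p_L}$. We put

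$$\eta=\theta\varepsilon,\qquad\tau=\varepsilon t,\qquad A=\binom{E}{Y/\sqrt\eta},\qquad S=\tfrac12Y^TB_0Y,\qquad H=Y^TW_0Y.$$

Then $A^TWA=E^TW_1E+H/\theta$. The eigenvalues of $S$ are the step sizes of the features in (3).

### 4.2 The LMS filter

For frozen $Y$, the leading part of (3) is

$$E^+=E-\xi z_0^TS,\qquad z_0=E^T\xi+\theta^{-1/2}Y^T\zeta.\tag{8}$$

Define

$$\frac1{s_*}=\max_{C=C^T\ne0}\frac{\mathbb E(\xi^TC\xi)^2}{2\,\mathrm{Tr}(CW_1C)}.$$

The choice $C=I$ gives $s_*\le2/\mathrm{Tr}W_1$. For Gaussian $\xi$, the fourth moment formula also gives $s_*\ge2/(\mathrm{Tr}W_1+2\|W_1\|)$.

For $0<s,s'<s_*$, define an operator on square matrices and a number by

$$\mathcal N_{s,s'}C=\frac{W_1C}{s'}+\frac{CW_1}{s}-\mathbb E[(\xi^TC\xi)\xi\xi^T],\qquad \mu(s,s')=1+\langle W_1,\mathcal N_{s,s'}^{-1}W_1\rangle.$$

Let $\mathcal D=\{Y:0\prec S\prec s_*I\}$. For $Y\in\mathcal D$, take a basis in which $S=\mathrm{diag}(s_k)$, and define $J$ by

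$$J_{ik}=\mu_{ik}H_{ik},\qquad\mu_{ik}=\mu(s_i,s_k).$$

**Lemma 2**

1. *The function $\mu$ is symmetric and increasing in each variable. Moreover, $\mu\ge1$ and $\mu(s,s)\le s_*/(s_*-s)$.*
2. *With $a=1/s-1/s_*$ and $a'=1/s'-1/s_*$, we have $\mu(s,s')=c_0/(a+a')+O(1)$ uniformly, where $c_0>0$.*
3. *$J$ is analytic in $(S,H)$. If $S^{-1}=s_*^{-1}I+\beta D$ with $D\succ0$, then $\beta J$ is analytic in $(\beta,D,H)$ up to $\beta=0$.*
4. *For $Y\in\mathcal D$, the recursion (8) is exponentially stable in mean square. Its stationary value of $\mathbb Ez_0z_0^T$ is $J/\theta$. In particular, $J\succeq0$.*

*Proof.* The self-adjoint operator $\mathcal N_0=\mathcal N_{s_*,s_*}$ is positive semidefinite on symmetric matrices and positive definite on skew matrices. Its kernel contains a nonzero $C\succeq0$, because replacing $C$ by $(C^2)^{1/2}$ does not decrease the quotient defining $1/s_*$. Also,

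$$\mathcal N_{s,s'}C=\mathcal N_0C+a'W_1C+aCW_1.$$

This gives positivity, monotonicity, and $\mu(s,s)-1\le\mathrm{Tr}W_1/(2a)\le1/(as_*)$. Symmetry follows by transposition. Item 1 is proved.

For $\mathcal N_1\succ0$, block inversion along $\ker\mathcal N_0$ shows that $\beta(\mathcal N_0+\beta\mathcal N_1)^{-1}$ is analytic up to $\beta=0$. There it equals the inverse of the compression of $\mathcal N_1$ to the kernel. Left and right multiplication by $W_1$ have the same compression, and $W_1$ is not orthogonal to the kernel. Taking $\beta=a+a'$ proves item 2.

In an arbitrary basis, $J_{ik}=H_{ik}+\mathrm{Tr}(W_1C_{ik})$, where

$$\mathcal N_0C_{ik}+\beta\sum_l(D_{kl}W_1C_{il}+D_{il}C_{lk}W_1)=H_{ik}W_1.$$

The same block inversion proves item 3.

For diagonal $S$, the second moment of a column $e_k$ of the homogeneous recursion evolves by

$$\mathcal T_sC=\mathbb E(I-s\xi\xi^T)C(I-s\xi\xi^T)=C-s^2\mathcal N_{s,s}C,\qquad s=s_k.$$

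This self-adjoint map preserves the positive semidefinite cone. Its spectral radius is therefore its largest eigenvalue, which has a positive semidefinite eigenmatrix. That eigenvalue is below 1 for $s<s_*$ and above 1 for $s>s_*$. Stationarity in (8) reads $\mathcal N_{s_i,s_k}\mathbb Ee_ie_k^T=H_{ik}W_1/\theta$, which proves item 4. ∎

By item 1,

$$\mathrm{Tr}[(s_*I-S)J]\le s_*\mathrm{Tr}H.\tag{9}$$

### 4.3 Matrix dynamical system

The limit dynamics of (3) and (4) are, respectively,

$$\frac{dY}{d\tau}=\theta B_0Y-\tfrac12B_0YJ-W_0YS,\tag{10}$$

$$\frac{dY}{d\tau}=\theta B_0Y-2W_0YS.\tag{11}$$

Equation (11) is a rescaling of (2). Equation (10) would be a rescaling of (1) if $J$ were replaced by $H$.

**Theorem 2** *Fix $\theta>0$. Let $Y(\tau)$, $0\le\tau\le T$, solve (10) in $\mathcal D$. Run (3) from deterministic initial values with $\sqrt\eta A(0)\to\binom0{Y(0)}$. Then, in probability as $\varepsilon\to0$,*

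$$\max_{t\le T/\varepsilon}\Big|\sqrt\eta A(t)-\binom0{Y(\varepsilon t)}\Big|\to0,\qquad \varepsilon\sum_{t\le T/\varepsilon}A(t)^TWA(t)\to\frac1\theta\int_0^TJ\,d\tau.$$

*The first conclusion also holds for (4) and (11), provided that $0\prec2S\prec s_*I$ on $[0,T]$.*

*Proof.* **Running means.** Write $\hat w=(\hat\xi,\sqrt\varepsilon\hat\zeta)$ and $\chi=1+|\xi|+|\zeta|$. For each class, add the reciprocal of its count, the error of its frequency, and the norms of its running means of $\xi$ and $\zeta$, all taken before step $t$. Let $\iota_t$ be a large constant times the sum over classes. Then $\iota_t\to0$ almost surely, $\mathbb E\min(\iota_t,1)=O(t^{-1/2})$, and

$$|\hat\xi-\xi|+|\hat\zeta-\zeta|+|\hat B-B|\le\iota_t\chi^2\qquad\text{when }\iota_t\le1.$$

A fixed number of steps changes $\sqrt\eta A$ by $o(1)$ in probability, since $\sqrt\eta z\to0$. These steps also contribute $o(1)$ to the sum in the theorem. Hence the clock can be restarted at a time which tends to infinity slowly. Then choose $\delta=\delta(\varepsilon)\to0$ so slowly that

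- $\delta\ge1/\log(1/\varepsilon)$,
- $\sqrt\eta|E(0)|/\delta\to0$ in probability, and
- $\Pr(\sup_t\iota_t>\delta)\to0$.

The estimates below are conditional on the restarted state.

Let $\mathcal K\subset\mathcal D$ be a compact neighborhood of the path. Let $\sigma$ be the first time when $Y\notin\mathcal K$, $\sqrt\eta|E|>\delta$, or $\iota_{t+1}>\delta$. Before $\sigma$, the update (3) reads

$$\begin{aligned}E^+&=E-\xi z_0^TS+O\big(\delta\chi^C(1+|E|)\big),\\ Y^+&=Y+\varepsilon\big[\theta B_0Y(I-\tfrac12z_0z_0^T)-\sqrt\theta\,\zeta z_0^TS\big]+O\big(\varepsilon\delta\chi^C(1+|E|^2)\big).\end{aligned}\tag{12}$$

In particular, $|Y^+-Y|\le C\delta\chi^C$.

**Bound on $E$.** By Lemma 2, there is a positive definite quadratic form $Q_Y$, smooth in $Y$, with

$$\mathbb EQ_Y(E-\xi\xi^TES)=Q_Y(E)-|E|^2.$$

Extend it outside $\mathcal K$ with bounded Lipschitz coefficients, keeping it uniformly positive definite. By compactness, $Q_Y^{p/2}$ also contracts in mean for some $p>2$. Put $U=(1+Q_Y(E))^{p/2}$. Minkowski's inequality and (12) give $\mathbb E[U^+\mid\text{past}]\le(1-c)U+C$ before $\sigma$. Thus

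$$\mathbb E[U(t);\,t\le\sigma]\le(1-c)^tU(0)+C.\tag{13}$$

The probability that $\sigma\le T/\varepsilon$ and $\sqrt\eta|E(\sigma)|>\delta$ is therefore at most $C(\sqrt\eta/\delta)^p(U(0)+T/\varepsilon)$, which tends to 0. Jensen's inequality and (13) also give

$$\varepsilon\,\mathbb E\sum_{t<\min(\sigma,T/\varepsilon)}(1+|E(t)|^2)\le C.\tag{14}$$

**Averaging.** The mean $f(E,Y)$ of the bracket in (12) is a quadratic polynomial in $E$. By Lemma 2, its stationary mean $\bar f(Y)$ is the right side of (10). The transition operator $\mathcal P_Y$ of (8) has spectral radius below 1 on quadratic polynomials modulo constants. Hence $\psi-\mathcal P_Y\psi=f-\bar f$ has a quadratic solution $\psi$, smooth in $Y$. Extend its coefficients as above.

By (12), the increment of $Y+\varepsilon\psi(E,Y)$ has conditional mean

$$\varepsilon\bar f(Y)+O\big(\varepsilon\delta(1+|E|^2)\big).$$

Its conditional variance is at most $C\varepsilon^2(1+|E|^2)^2\le C\varepsilon\delta^2(1+|E|^2)$. By (14) and Doob's inequality, the accumulated errors and the martingale part tend to zero uniformly. Also, $\varepsilon|\psi|\le C\delta^2$ when $\sqrt\eta|E|\le\delta$. Gronwall's inequality now shows that $Y$ follows (10) up to $\sigma$, and so does not leave $\mathcal K$.

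For the second conclusion, treat the sum as an additional slow variable with increment $\varepsilon(E^TW_1E+H/\theta)$. For (4), replace $S$ by $2S$ in (12) and omit the term $z_0z_0^T$. ∎

The next theorem shows that (10) enforces the upper bound in $\mathcal D$ by itself.

**Theorem 3** *For any $\theta>0$, let $Y$ solve (10) in $\mathcal D$ on a bounded interval $[0,\tau_1)$. Then $Y$ has a limit at $\tau_1$, and $S\prec s_*I$ at this limit. Thus the solution continues unless $S$ becomes singular.*

*Proof.* From (10),

$$Y^T\dot Y=2\theta S-SJ-HS.\tag{15}$$

Taking the trace shows that $Y$ is bounded and $\int\mathrm{Tr}(SJ)<\infty$. By (9), $\int\mathrm{Tr}J<\infty$. Hence $\int|\dot Y|<\infty$ and the limit exists.

Suppose that the limit of $S$ has the eigenvalue $s_*$, with spectral projector $\Pi_1$. Let $\Pi(\tau)\to\Pi_1$ be the corresponding spectral projector of $S(\tau)$. Since $H\succeq2S/\lambda_1$, Lemma 2 gives $\mathrm{Tr}J\to\infty$ and $J=\Pi J\Pi+O(1)$. With $Q=Y^TB_0^2Y$, we have

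$$\dot S=-\tfrac14(QJ+JQ)+O(1).$$

The limit of $\Pi Q\Pi$ is positive definite on the range of $\Pi_1$. Let $Q_1$ be its pseudoinverse, and put $f=\mathrm{Tr}[Q_1\Pi(s_*I-S)]$. Then $f\ge0$ and $f\to0$.

At the limit point, the derivative of $S\mapsto\Pi(s_*I-S)$ is $X\mapsto-\Pi_1X\Pi_1$. Hence $\dot f=(\frac12+o(1))\mathrm{Tr}J>0$ near $\tau_1$. This is a contradiction. ∎

## 5 Fixed Points and Their Stability

Let $\Gamma(s)=s(1+\mu(s,s))$. By Lemma 2, $\Gamma$ increases from $0$ to $\infty$ on $(0,s_*)$.

**Theorem 4** *A matrix $Y\in\mathcal D$ is a fixed point of (10) if and only if, after a rotation $Y\mapsto YR$, its columns are $W_0$-orthogonal generalized eigenvectors of $(B_0,W_0)$, and a column with eigenvalue $\lambda$ has step size $\Gamma^{-1}(\theta\lambda)$.*

*Proof.* Rotate so that $S$ is diagonal. At a fixed point, the off-diagonal entries of (15) give $(s_i\mu_{ik}+s_k)H_{ik}=0$, so $H$ is diagonal. The diagonal entries give $(1+\mu_{kk})H_{kk}=2\theta$. The $k$-th column of (10) becomes $\frac12H_{kk}B_0y_k=s_kW_0y_k$. Its eigenvalue is $2s_k/H_{kk}=\Gamma(s_k)/\theta$. The converse follows by substitution. ∎

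Thus, for every $\theta$, there are *principal fixed points*

$$Y=(\sqrt{q_1}\,p_1,\dots,\sqrt{q_L}\,p_L)R,\qquad s_k=\Gamma^{-1}(\theta\lambda_k),\quad q_k=2s_k/\lambda_k.$$

They span Fisher's subspace. As $\theta\to\infty$, all $L$ step sizes tend to $s_*$, however different the $\lambda_k$ are. Put

$$d_0=s_L\Big(1-\frac{\lambda_{L+1}}{\lambda_L}\Big),\qquad b=\max_{i,k}\frac{|s_i-s_k|}{s_i+s_k}\cdot\frac{\mu_{ik}-1}{\mu_{ik}+1}.$$

**Theorem 5** *Let $\rho(\theta)$ be the rate of (10) at the principal fixed points.*

1. *If $L\le2$, or if $B_0$ and $W_0$ commute, then $\rho(\theta)\ge\omega_{\min}d_0$ for every $\theta$.*
2. *In general, $\rho(\theta)\ge(1-b\sqrt\kappa)\,\omega_{\min}d_0$ whenever $b\sqrt\kappa<1$. Moreover, $b\to0$ both as $\theta\to0$ and as $\theta\to\infty$.*

*Proof.* The linearization has the form (5) with

$$c_{ik}=\frac{\Gamma[s_i,s_k]}{2\theta}(s_i\mu_{ik}+s_k),\qquad d_{jk}=s_k\Big(1-\frac{\lambda_j}{\lambda_k}\Big),\tag{16}$$

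where $\Gamma[s,s']$ is the divided difference. To check this, use the coordinates of Section 3.

A perturbation $Z$ does not change $S$ or $H$ to first order, which gives $d_{jk}$. On diagonal matrices, the $k$-th entry of the vector field, before multiplication by $G$, is $Y_{kk}(\theta\lambda_k-\Gamma(s_k))$. This gives $c_{kk}$.

For $\lambda_i\ne\lambda_k$, take $X_{ik}=\lambda_k\sqrt{q_k}$ and $X_{ki}=-\lambda_i\sqrt{q_i}$. To first order, $S$ does not change, while

$$x_{ik}=2(s_k-s_i),\qquad H_{ik}=\sqrt{q_iq_k}\,(\lambda_k-\lambda_i).$$

By (15), $\sqrt{q_i}F_{ik}=(s_i\mu_{ik}+s_k)H_{ik}$, which gives $c_{ik}$. The remaining directions are rotations, along which the field vanishes. Equal eigenvalues follow by continuity.

Since $\Gamma(s)/s$ increases, $\Gamma[s_i,s_k]\ge\Gamma(s_k)/s_k=2\theta/q_k$. Therefore

$$\min(c_{ik},c_{ki})\,q_k\ge s_L(1+\mu_{LL})\ge2s_L,\qquad d_{jk}\ge d_0.\tag{17}$$

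For $L=2$, Lemma 1 applies with $\gamma=(c_{12},c_{21})$, and for $L=1$ with $\gamma=1$. By (17), $\sum\gamma_k|f_k|^2\ge2d_0\mathcal V$, which gives the bound.

In the commuting case, we may take $G=\mathrm{diag}(\omega_j)$. Then $x_{ik}$ and $Z_{jk}$ decay separately, at the rates

$$\omega_ic_{ik}q_k+\omega_kc_{ki}q_i\qquad\text{and}\qquad\omega_jd_{jk}.\tag{18}$$

Together with (17), this proves item 1.

In general, define $\bar F$ and $\mathcal V$ with the coefficients $(c_{ik}+c_{ki})/2$ and $\gamma=1$. Then $|F-\bar F|\le b|\bar F|$, and $|\bar F|^2\ge2d_0\mathcal V$ by (17). Hence

$$\dot{\mathcal V}=-\langle\bar F,GF\rangle\le-(1-b\sqrt\kappa)\langle\bar F,G\bar F\rangle\le-2(1-b\sqrt\kappa)\,\omega_{\min}d_0\mathcal V.$$

Finally, all $\mu_{ik}\to1$ as $\theta\to0$, and all $s_k\to s_*$ as $\theta\to\infty$. ∎

## 6 Preventing Spurious Solutions

The flow (1) has stable spurious solutions. For $L=1$, they are avoided if $A^TWA<2$ initially [1]. For two classes, this condition carries over to (10) for every $\theta$.

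**Theorem 6** *Let $L=\mathrm{rank}B_0=1$. If $Y(0)\in\mathcal D$ and $J/\theta<2$ initially, then the solution of (10) converges to a principal fixed point.*

*Proof.* Let $g'/g=\mu(s,s)/s$, with $g(s)\sim s$ at 0. Put

$$\Phi=\theta\int_0^S\frac{g'(s)}{\mu(s,s)}\,ds-\frac12g(S)H.$$

Then $\dot Y=(S/g(S))\nabla\Phi$. The integral lies between $g(S)/\mu(S,S)$ and $g(S)$, so $\Phi>0$ initially. On a positive superlevel set of $\Phi$, we have $H<2\theta$, and $S$ is bounded away from 0.

As $S\to s_*$, Lemma 2 shows that $g\to\infty$ and that the integral is $o(g)$. Since $H\ge2S/\lambda_1$, it follows that $\Phi\to-\infty$. Thus the superlevel set is compact in $\mathcal D$. By Theorem 4, the only critical points are the two principal ones, and the solution converges to one of them. ∎

For several features, a large learning coefficient gives convergence.

**Theorem 7** *Let $L=\mathrm{rank}B_0$ be arbitrary. For every compact $\mathcal K\subset\mathcal D$, there is $\theta_0$ with the following property. If $\theta\ge\theta_0$, every solution of (10) which starts in $\mathcal K$ stays in $\mathcal D$ and converges exponentially to a principal fixed point.*

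*Proof.* Put $\beta=1/\theta$. Write $B_0=2s_*VV^T$, where $V$ is $n\times L$, and put $\Sigma=2s_*V^TV$ and $K=V^TY$. Then $S=s_*K^TK$, and $K$ lies in the convex set $\mathcal C=\{\|K\|\le1\}$. Let $\Pi$ project onto $\ker V^T$. With a prime denoting $\beta\,d/d\tau$,

$$K'=\Sigma K(I-\tfrac\beta2J)-\beta V^TW_0YS,\qquad(\Pi Y)'=-\beta\Pi W_0YS.$$

The second equation gives $(|\Pi Y|^2)'\le C\beta$. This improves to $\beta(C-c|\Pi Y|^2)$ when $S\succeq s_*I/2$. Hence $Y$ is bounded uniformly for small $\beta$ in all the steps below.

For $K_1\in\mathcal C$, convexity and (9) give

$$\langle KJ,K-K_1\rangle\ge\tfrac12\mathrm{Tr}[J(K^TK-K_1^TK_1)]\ge-\tfrac12\mathrm{Tr}H.$$

Therefore

$$\langle\Sigma^{-1}K',K-K_1\rangle\le\langle K,K-K_1\rangle+C\beta.\tag{19}$$

**Step 1: $K$ approaches the orthogonal group.** A Lipschitz vector field minus the normal cone of a compact convex set has a unique Lipschitz solution from each point of that set [13]. Apply this to the field $\Sigma K$ on $\mathcal C$, in the metric $\Sigma^{-1}$. We obtain $K_0$, with $K_0(0)=K(0)$, such that almost everywhere

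$$K_0'=\Sigma(I-Q)K_0.$$

Here $Q\succeq0$ is bounded and is supported on the eigenspace of $K_0K_0^T$ for the eigenvalue 1. In particular, $K_0$ remains nonsingular.

The normal vector $QK_0$ is orthogonal to $K_0'$. Thus $\frac12(|K_0|^2)'=\langle\Sigma^{-1}K_0',K_0'\rangle$, and $K_0'$ is square integrable. Each singular value of $K_0$ below 1 is at most $C|K_0'|$. The singular values are Lipschitz in time, so each tends to 0 or to 1.

Suppose that some tend to 0, and let $\Pi_0$ project onto their left singular vectors. For large times, $I-Q=\Pi_0+O(|K_0'|)$. Hence

$$(\log|\det K_0|)'=\mathrm{Tr}[\Sigma(I-Q)]\ge c-C|K_0'|.$$

This forces $|\det K_0|\to\infty$, which is impossible. So $K_0$ approaches the orthogonal group.

By (19) and $\langle QK_0,K-K_0\rangle\le0$,

$$\tfrac12\langle\Sigma^{-1}(K-K_0),K-K_0\rangle'\le|K-K_0|^2+C\beta.$$

By Gronwall's inequality and Theorem 3, for small $\beta$ the solution stays in $\mathcal D$ until $K$ enters any prescribed neighborhood of the orthogonal group. The same estimate covers nearby initial values, so it is uniform on $\mathcal K$.

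**Step 2: $K$ stays within $O(\beta)$ of the group.** Let $R$ be the orthogonal matrix nearest to $K$ in the metric $\Sigma^{-1}$, and let $r$ be the distance. For small $r$,

$$\langle K,K-R\rangle=-\tfrac12\mathrm{Tr}(I-K^TK)+\tfrac12|K-R|^2\le-cr.$$

Then (19) gives $(r^2)'\le-cr+C\beta$. So the solution exists for all time, and eventually $r\le C\beta$.

**Step 3: the step sizes equilibrate.** We can now write $K=(I-\beta\Sigma\Xi)R$, where $\Xi$ is symmetric and bounded. Put $Z=\Pi YR^T$ and $\Theta=\dot RR^T$. From here on, $Y,S,H,J$ are evaluated at $YR^T$. The equations become

$$\begin{aligned}-\beta^2\dot\Xi+\beta(\Sigma^{-1}-\beta\Xi)\Theta&=(I-\beta\Sigma\Xi)(I-\tfrac\beta2J)-\beta\Sigma^{-1}V^TW_0YS,\\ \dot Z&=-\Pi W_0YS-Z\Theta.\end{aligned}\tag{20}$$

Write $\{X_1,X_2\}=X_1X_2+X_2X_1$. We have $S=s_*(I-\beta\Delta)$, where $\Delta=\{\Sigma,\Xi\}+O(\beta)$ is positive definite. By Lemma 2,

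$$\beta J=J_1+O(\beta),\qquad\text{where }\{\Delta,J_1\}=c_1H,\quad c_1=c_0s_*.$$

The skew part of the first equation of (20) determines $\Theta$. It shows that $\Theta$ and $\dot Z$ are $O(1+|J_1|)$. The symmetric part gives

$$\beta^2\dot\Xi=\tfrac12J_1-I+O(\beta(1+|J_1|)).$$

Put $\bar Y=2s_*V\Sigma^{-1}+Z$ and $\bar H=\bar Y^TW_0\bar Y$. Then $H=\bar H+O(\beta)$ is uniformly positive definite. Define $\Xi_*(Z)$ by $\{\Sigma,\Xi_*\}=c_1\bar H/4$, and put

$$\mathcal U=\mathrm{Tr}[(\Xi-\Xi_*)\Sigma(\Xi-\Xi_*)].$$

Since $\{\Sigma,\Xi-\Xi_*\}=\frac12\{\Delta,I-\frac12J_1\}+O(\beta)$, we obtain

$$\beta^2\dot{\mathcal U}=-\mathcal R+O(\beta(1+|J_1|)),\qquad\mathcal R=\mathrm{Tr}[\Delta(I-\tfrac12J_1)^2].$$

Boundedness of $\Delta$ gives $\mathcal R\ge c\,\mathcal U-C\beta$. Since $J_1\succeq0$, we also have

$$\mathcal R=\mathrm{Tr}\Delta-\tfrac{c_1}2\mathrm{Tr}H+\tfrac{c_1}8\mathrm{Tr}(HJ_1)\ge c|J_1|-C.$$

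Consequently,

$$\beta^2\dot{\mathcal U}\le-c\,\mathcal U+C\beta.\tag{21}$$

Eventually, $\Xi=\Xi_*(Z)+O(\sqrt\beta)$. Then $\Delta$ is uniformly positive definite, and $\beta J=2I+O(\sqrt\beta)$.

**Step 4: the subspace approaches Fisher's subspace.** Up to $O(\sqrt\beta)$, equation (20) now gives

$$\dot Z=-s_*\Pi W_0\bar Y-Z\Theta,\qquad\mathrm{skew}(\Sigma^{-1}\Theta)=-s_*\,\mathrm{skew}(\Sigma^{-1}V^TW_0\bar Y).$$

Using $\langle W_0\bar Y,\bar Y\Theta\rangle=0$, we find

$$\frac d{d\tau}\,\tfrac12\mathrm{Tr}\bar H=-s_*|\Pi W_0\bar Y|^2-2\langle\Sigma^{-1}\Theta,\Theta\rangle+O(\sqrt\beta).\tag{22}$$

The function $\frac12\mathrm{Tr}\bar H$ is a strongly convex quadratic in $Z$, with gradient $\Pi W_0\bar Y$. Let $Z_*$ be its minimizer. Then $(Z,\Xi)$ eventually stays within $o(1)$ of $(Z_*,\Xi_*(Z_*))$, as $\beta\to0$.

**Step 5: convergence.** Near this point, (20) has the form

$$\dot Z=f(Z,\Xi,\beta),\qquad\beta^2\dot\Xi=g(Z,\Xi,\beta).$$

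By Lemma 2, both functions are analytic up to $\beta=0$. Take their derivatives at this point and at $\beta=0$. The computations (21) and (22), with $\beta=0$, show that $g_\Xi$ and $f_Z-f_\Xi g_\Xi^{-1}g_Z$ are stable matrices. Let $Q_2$ and $Q_1$ be quadratic Lyapunov functions for them, respectively.

Steps 2–4 also apply to a principal fixed point, so it lies in the same $o(1)$ neighborhood. Let $u$ and $v$ be the differences of $Z$ and of $\Xi+g_\Xi^{-1}g_ZZ$ between our solution and this fixed point. Then

$$\dot u=(f_Z-f_\Xi g_\Xi^{-1}g_Z)u+O(|v|)+o(|u|),\qquad\beta^2\dot v=g_\Xi v+o(|u|+|v|).$$

For a large fixed $C$ and small $\beta$, the function $Q_1(u)+C\beta^2Q_2(v)$ decays exponentially. Hence $\Theta$ decays exponentially as well, and $R$ converges. ∎

Theorem 2 transfers both results to algorithm (3). For any accuracy, there is $T$ such that $\sqrt\eta A(\lfloor T/\varepsilon\rfloor)$ is within that accuracy of $\binom0{Y_*}$, with probability tending to one. Here $Y_*$ is a principal fixed point.

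## 7 Selection of the Learning Coefficient

### 7.1 Limit of the Oja-type algorithm

The true solutions of (11) are $\sqrt\theta(p_1,\dots,p_L)R$. Their step sizes, which are the eigenvalues of $2S$, are $\theta\lambda_k$. If $\theta\lambda_1<s_*$, Theorem 2 applies near them. This bound is sharp.

**Theorem 8** *Let $\theta\lambda_1>s_*$. For almost every $Y(0)$ from which (11) approaches the true solutions, there is $T$ with the following property. Run (4) with $\sqrt\eta A(0)\to\binom0{Y(0)}$. Then, for every function $\delta_1(\varepsilon)\to0$,*

$$\Pr\Big(\max_{t\le T/\varepsilon}\varepsilon\,\mathrm{Tr}[A(t)^TWA(t)]>\delta_1\Big)\to1.$$

Thus the within-class variance bursts to the order $1/\varepsilon$ of the between-class variance. In the situation of Theorem 2, the same maximum tends to zero.

*Proof.* Restart the clock and choose $\delta\to0$ as in Theorem 2, now also with $\delta^2/\delta_1\to\infty$. Stop when $\sqrt\eta|E|>\delta$, when $\iota_{t+1}>\delta$, or when $Y$ leaves a large ball. It suffices to show that the first event occurs by step $T/\varepsilon$ with probability tending to one.

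Before stopping, $Y$ follows (11), whether or not the filter is stable. Indeed, $z$ enters its increment only linearly, and $\mathbb E\zeta\xi^T=0$. The accumulated error in the conditional means is therefore at most $C\delta+C\delta\sqrt\varepsilon\sum_t\min(\iota_t,1)$, which has expectation $O(\delta)$. The martingale part has variance $O(\delta^2)$. So Gronwall's inequality applies.

The operator $\mathcal T_s-I$ is singular for only finitely many $s>0$. The matrices $Y$ for which $2S$ has such an eigenvalue form a null set. The flow maps of (11) are local diffeomorphisms, so almost every trajectory avoids this set at all integer times. At a large integer time $\tau_1$, all eigenvalues $s_k$ of $2S$ are positive, and $s_1>s_*$.

Freeze $Y$ at $\tau_1$ and diagonalize $2S$. Solve $\mathcal T_{s_k}C_k-C_k=I$, and let $C_0\succeq0$ be an eigenmatrix of $\mathcal T_{s_1}$ with eigenvalue above 1. The mean increment of $e_1^TC_0e_1$ is at least $s_1^2\mathrm{Tr}(C_0W_1)H_{11}/\theta>0$. Adding a large multiple of it to $\sum_ke_k^TC_ke_k$ gives a quadratic form $Q$ with

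$$\mathbb EQ(E^+)-Q(E)\ge1+|E|^2$$

for the frozen recursion.

Put $\mathcal W=Q(E)(1+|E|^2)^{-\gamma}$, where $0<\gamma\le1/2$. The ratio $r=(1+|E^+|^2)/(1+|E|^2)$ has uniformly bounded moments, and $|r^{1-\gamma}-r|\le C\gamma(1+r^2)$. Hence, for small $\gamma$,

$$\mathbb E\mathcal W(E^+)-\mathcal W(E)\ge\tfrac12(1+|E|^2)^{1-\gamma}.$$

By the first line of (12), with $2S$ in place of $S$, the actual mean increment is at least $1/4$ before stopping. This holds as long as $Y$ stays in a small fixed neighborhood of $Y(\tau_1)$. Choose $T>\tau_1$ so that the solution of (11) stays inside this neighborhood on $[\tau_1,T]$. From step $\tau_1/\varepsilon$ on, stop also on leaving it, and at step $T/\varepsilon$.

At the stopping time,

$$\mathbb E|\mathcal W|\le C\varepsilon^{\gamma-1}\,\mathbb E\max_{t\le T/\varepsilon}\chi_t^C=o(1/\varepsilon),$$

because $\chi$ has all moments. By optional stopping, the expected number of steps after $\tau_1/\varepsilon$ is $o(1/\varepsilon)$. Thus the process stops before $T/\varepsilon$ with probability tending to one. Stopping caused by $Y$ or by $\iota_t$ has vanishing probability, so it is caused by $E$. ∎

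### 7.2 Comparison and a guideline

Let $\rho_{\rm Oja}$ be the best rate of (11) over $\theta\le s_*/\lambda_1$. By Theorem 8, every larger $\theta$ produces bursts.

**Corollary 1**

$$\liminf_{\theta\to\infty}\frac{\rho(\theta)}{\rho_{\rm Oja}}\ge\frac{\lambda_1}{\kappa\lambda_L}.$$

*The factor $\kappa$ can be omitted if $B_0$ and $W_0$ commute.*

*Proof.* Testing a single entry $Z_{jL}$ in Lemma 1 gives

$$\rho_{\rm Oja}\le\frac{s_*}{\lambda_1}\min_{j>L}G_{jj}(\lambda_L-\lambda_j)\le\frac{s_*\omega_{\max}}{\lambda_1}(\lambda_L-\lambda_{L+1}).\tag{23}$$

The first claim follows from Theorem 5. In the commuting case, (17) and (18) give $\rho(\theta)\to s_*\min_{j>L}\omega_j(1-\lambda_j/\lambda_L)$. Compare this with the first bound in (23). ∎

A large $\theta$ has a price, because the features fluctuate. At a principal fixed point, consider the ratio of the between-class variance of feature $k$ to its time-averaged within-class variance. By Theorem 2, it is $r_k=\lambda_k/(\varepsilon\mu_{kk})$ to leading order.

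**Corollary 2** *For every $\theta$ and $k$,*

$$\frac1{r_k}\le\frac{\varepsilon}{\lambda_k}+\frac\eta{s_*}.$$

*In particular, let $r=\lambda_L/\varepsilon$ be the smallest of the $L$ Fisher ratios, and choose*

$$\eta=\alpha s_*/r,\qquad\alpha>0.$$

*Then $r_k\ge r/(1+\alpha)$ for all $k$. If $L\le2$, or if $B_0$ and $W_0$ commute, then also*

$$\rho(\theta)\ge\frac{\alpha}{2+\alpha}\cdot\frac{\lambda_1}{\kappa\lambda_L}\,\rho_{\rm Oja}.$$

*Proof.* Lemma 2 gives $\mu_{kk}-1\le\mu_{kk}s_k/s_*\le\theta\lambda_k/s_*$, which is the first claim. Also, $\alpha s_*=\Gamma(s_L)\le2s_Ls_*/(s_*-s_L)$, so $s_L\ge\alpha s_*/(2+\alpha)$. Now apply Theorem 5 and (23). ∎

So the coefficient of (3) can be chosen for the *weakest* feature, while that of (4) must be chosen for the *strongest*. The stronger features of (3) give up part of their separation, but none falls below $r/(1+\alpha)$. For Gaussian data, $s_*$ is within a factor 3 of $2/\mathrm{Tr}W_1$. This trace can be estimated by a running mean of $|\hat w|^2$.

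## 8 Conclusion

The two online LDA algorithms are analyzed for nearly singular within-class covariance. The term $-\frac12\hat BAzz^T$ turns sampling noise into a feedback on the step size of each feature. The Oja-type algorithm lacks this term. This produces a gap in speed which can be arbitrarily large, although the local rates of the two flows allow no such gap for fixed $L$.

Except for Theorem 1, the results concern the limit $\varepsilon\to0$ with fixed $N$, $\theta$ and $T$. The initial growth of $A$ to the scale $\eta^{-1/2}$ is not treated. Stability is not settled for $L\ge3$ when $B_0$ and $W_0$ do not commute and $b\sqrt\kappa\ge1$. No simulation was performed, and it is not checked whether the face images of [1] lie in this regime.
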